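\documentclass[a4paper,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[First order conditions on Wiener space]{A sharp criterion for
sufficiency of the first order condition in control problems on Wiener
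space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the maximisation of a functional of drift-perturbed Brownian
paths, less a running penalty on the drift, and determine when the first
order (Pontryagin) condition guarantees optimality. The functional has
bounded Malliavin derivative, and may be non-concave and path-dependent.
The penalty is lower semi-continuous and superlinear. The condition is
sufficient for all such functionals if and only if the maximiser of the
Hamiltonian has, on every ball, a modulus of continuity $\omega$ with
$\int_{0}^{1}r\,\omega(r)^{-2}\ud r=\infty$. Among power penalties, the
quadratic one is the borderline case. When the criterion fails, there is a
functional for which all step controls in a prescribed bounded family can
be continued to solutions of the first order condition. We also give a
smooth Markovian example, a noisy double integrator with bounded force, in
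which a randomised bang-bang control satisfies the maximum principle
strictly and is not optimal. In an application to exponential indifference
valuation in basis risk models, an iterated Malliavin linearisation is
shown to converge geometrically to the price of a Lipschitz, semi-convex
claim, at every level of risk aversion.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In this article we ask when a solution to the first order condition of a
drift control problem on Wiener space must be optimal. The problems have
the form
\begin{equation}
\sup_{\varphi}\E\left[F\left(W+\int_{0}^{\cdot}\varphi_{s}\ud s\right)
-\int_{0}^{T}c(\varphi_{t})\ud t\right],
\label{eq:problem}
\end{equation}
where $W$ is a Brownian motion, $F$ is a functional of the whole path, and
$c$ is a penalty, which may encode constraints. For quadratic $c$ this is
the variational problem of Bou\'e and Dupuis \cite{bd98}. If the control is
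also confined to a subspace, it is the dual to an exponential indifference
pricing problem.

Monoyios \cite{mm13}, extending a method of Davis \cite{davis06}, analysed
the case $c(a)=|a|^{2}/(2\alpha)$ for small risk aversion $\alpha$, by
differentiating the objective on path space. Proposition 3.3 of
\cite{mm13} is a necessary condition for optimality, which in our
normalisation reads
\begin{equation}
\varphi_{t}=\alpha\,\E\left[\left.D_{t}F\left(W+\int_{0}^{\cdot}
\varphi_{s}\ud s\right)\right\vert\cF_{t}\right],
\label{eq:mmfoc}
\end{equation}
with $D$ the Malliavin derivative. For a general penalty, the
corresponding condition is the stochastic maximum principle, and we call
its solutions \emph{extremals}. Away from the small risk aversion limit the
objective need not be concave. In the scalar analogue
$\sup_{a}[f(a)-a^{2}/(2\alpha)]$, most critical points may then be useless.
To use (\ref{eq:mmfoc}) beyond perturbation theory, one needs to know
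whether the same happens on Wiener space.

The classical sufficiency theorems for the maximum principle assume
concavity in the state and the control (Bismut \cite{bismut78}, Yong and
Zhou \cite{yz99}). The existence theorem of \"Ust\"unel \cite{ustunel14}
for (\ref{eq:problem}) with quadratic penalty also rests on convexity.
Iterative schemes for open-loop controls are studied by Kerimkulov
\emph{et al} \cite{kss21}, Ji and Xu \cite{jx22}, and Sethi and
\v{S}i\v{s}ka \cite{ss22}. In \cite{ss22}, for instance, the gradient tends
to zero in general, while convergence to the optimal value is proved under
convexity.

For Markovian problems with non-degenerate noise there are results in which
the noise takes the place of concavity. Haussmann \cite{haussmann86} studied
the optimality of extremal Markov controls, and Zhou and Lu \cite{zl23}
proved global convergence of a gradient flow over feedback controls. The
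uniqueness theorem of Delarue \cite{delarue02} for forward-backward
equations with Lipschitz coefficients is of a similar nature. These works
rely on uniformly parabolic equations in a finite-dimensional state, which
are not available for a general path functional.

Our first contribution is an exact criterion (Theorem \ref{thm:main}). Let
$\cA(z)$ be the set of maximisers of $a\mapsto z\cdot a-c(a)$. Every
extremal is optimal, for every $F$ with bounded Malliavin derivative, if
and only if the modulus of continuity $\omega$ of $\cA$ on each ball
satisfies
\begin{equation*}
\int_{0}^{1}\frac{r}{\omega(r)^{2}}\ud r=\infty.
\end{equation*}
For such $F$, therefore, (\ref{eq:mmfoc}) characterises the optimum for
every $\alpha$. For the penalty $|a|^{q}/q$ with $q>2$, the first order
condition has non-optimal solutions, although the penalty is strictly
convex and every controlled direction is noisy. When the criterion fails,
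it does so drastically. Given a time grid ending before $T$, one functional
admits all step controls in a prescribed bounded family as initial segments
of extremals (Theorem \ref{thm:flex}).

The second contribution is to show that the failure needs neither a rough
functional nor infinite-dimensional memory. It occurs for the noisy double
integrator with bounded force and a $C^{\infty}$ running reward (Theorem
\ref{thm:markov}). The control in this example uses randomisation
independent of $W$.

The third contribution concerns the dual problems of \cite{mm13}. We bound
the loss of any control by the residual in the first order condition, with
a constant whose exponential growth is unavoidable. For Lipschitz,
semi-convex claims, it follows that repeating the linearisation of
\cite{davis06,mm13}, with a suitable step size, converges geometrically
for every risk aversion (Theorem \ref{thm:dual}).

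The sufficiency half of the criterion has a short proof. It combines the
Malliavin calculus for backward equations of El Karoui \emph{et al}
\cite{epq97} with the Girsanov theorem and Pinsker's inequality. The last
two tools were used in a similar way by Lacker \cite{lacker18} for
McKean-Vlasov equations. The converse uses a chain of time intervals, in
which the control on each interval is justified by the control on the
next. The use of infinitely many accumulating intervals recalls the example
of Tsirelson \cite{tsirelson75}, though ours accumulate forwards in time.
The use of uniformly small oscillations with large gradients goes back to
Nash \cite{nash54}.

The remainder is arranged as follows. Section \ref{sec:setting} states the
criterion, and Sections \ref{sec:suff} and \ref{sec:nec} prove its two
halves. Section \ref{sec:markov} contains the Markovian example, and
Section \ref{sec:appl} the financial applications.

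\section{Extremal controls on Wiener space}
\label{sec:setting}

Fix $T>0$ and $m\geq 1$. Let $w$ be the coordinate process on
$C_{0}([0,T];\R^{m})$ under Wiener measure, and let $\mathbb D^{1,2}$ be
the domain of the Malliavin derivative in $L^{2}$.

\begin{assumption}
\label{ass:main}
\mbox{}
\begin{itemize}
\item[(i)] The penalty $c:\R^{m}\to(-\infty,\infty]$ is lower
semi-continuous, is not identically infinite, and satisfies
$c(a)/|a|\to\infty$ as $|a|\to\infty$.
\item[(ii)] The functional $F$ belongs to the class $\cC$ of those
$F\in\mathbb D^{1,2}$ for which $|D_{t}F|\leq L$ almost everywhere, for
some constant $L>0$.
\end{itemize}
\end{assumption}

We do not require $c$ to be convex, so any compact control set is allowed.
A functional which is $L$-Lipschitz for the supremum norm belongs to $\cC$,
with the same $L$. At almost every path it is G\^ateaux differentiable
along the Cameron-Martin space, with derivative $DF$ (Bogachev
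\cite{bogachev98}, Section 5.11).

Define the Hamiltonian, its set of maximisers, and the associated gap by
\begin{gather*}
H(z):=\max_{a}[z\cdot a-c(a)],\qquad
\cA(z):=\{a:z\cdot a-c(a)=H(z)\},\\
\Gamma(z,a):=H(z)-z\cdot a+c(a)\geq 0.
\end{gather*}
The function $H$ is finite and convex. The sets $\cA(z)$ are non-empty and
locally uniformly bounded, and their elements are subgradients of $H$ at
$z$. For $R>0$ put
\begin{equation*}
\omega_{R}(r):=\sup\{|a-a'|:a\in\cA(z),\ a'\in\cA(z'),\
|z|,|z'|\leq R,\ |z-z'|\leq r\}.
\end{equation*}

A \emph{basis} is a filtered probability space
$(\Omega,\cF,\mathbb F,\mathbb P)$, satisfying the usual conditions and
carrying an $m$-dimensional $\mathbb F$-Brownian motion $W$. It is
\emph{Brownian} if $\mathbb F$ is the augmented filtration of $W$. A
\emph{control} is a bounded progressively measurable process $\varphi$ on
some basis. Its state and objective are
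\begin{equation*}
X:=W+\int_{0}^{\cdot}\varphi_{s}\ud s,\qquad
G(\varphi):=\E\left[F(X)-\int_{0}^{T}c(\varphi_{t})\ud t\right].
\end{equation*}
The law of $X$ is equivalent to Wiener measure, so $F(X)$ and $D_{t}F(X)$
are well-defined. We call $\varphi$ \emph{optimal} if it maximises $G$ over
all controls on all bases. We call it an \emph{extremal} if, for almost
every $t$, almost surely,
\begin{equation}
\varphi_{t}\in\cA(\pi_{t}),\qquad\mbox{where}\quad
\pi_{t}:=\E[D_{t}F(X)|\cF_{t}].
\label{eq:foc}
\end{equation}
We always take a progressively measurable version of the adjoint process
$\pi$. Since $|\pi|\leq L$, condition (\ref{eq:foc}) itself forces
$\varphi$ to be bounded.

The framework includes systems
$\ud\xi_{t}=b(t,\xi_{\cdot\wedge t})\ud t+\Sigma(\ud W_{t}+\varphi_{t}\ud t)$,
with $b$ bounded at the zero path and uniformly Lipschitz for the supremum
norm, and $\Sigma$ a constant matrix of any rank. By Gronwall's lemma, a
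Lipschitz reward of the path $\xi$ is then a Lipschitz functional of $X$.

\begin{theorem}
\label{thm:main}
Let $c$ satisfy Assumption \ref{ass:main} (i). The following are
equivalent.
\begin{itemize}
\item[(a)] With the convention $1/0=\infty$,
\begin{equation}
\int_{0}^{1}\frac{r}{\omega_{R}(r)^{2}}\ud r=\infty
\quad\mbox{for every $R>0$.}
\label{eq:osgood}
\end{equation}
\item[(b)] For every $F\in\cC$, every extremal is optimal.
\item[(c)] For every $F\in\cC$, every extremal on a Brownian basis
maximises $G$ over the controls on that basis.
\item[(d)] For every $F\in\cC$, the law of $X$ is the same for all
extremals.
\end{itemize}
When these conditions hold and $F\in\cC$, an optimal control exists on some
basis, and a control is optimal if and only if it is an extremal.
\end{theorem}

For example, if $m=1$ and $H'(z)=z\log^{\beta}(1/|z|)$ near zero, with
$\beta\geq 0$ and $H'$ locally Lipschitz elsewhere, then (\ref{eq:osgood})
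holds exactly when $\beta\leq 1/2$. For power penalties the dichotomy is
already visible among Lipschitz functionals.

\begin{corollary}
\label{cor:power}
Let $c(a)=|a|^{q}/q$ if $1<q<\infty$. For $q=\infty$, let $c$ be zero on
the closed unit ball and infinite outside it. Every extremal is optimal,
for every $F$ which is Lipschitz for the supremum norm, if and only if
$q\leq 2$.
\end{corollary}

\begin{remark}[Heuristics]
Suppose a control departs from the optimal feedback by an amount $d$,
during an interval of length $\Delta$. The law of the path then changes by
about $d\sqrt{\Delta}$ in total variation. Earlier conditional expectations
of a bounded gradient change by at most a multiple of this quantity. An
error $r$ in the adjoint process, in turn, permits an error $\omega(r)$ in
the control. Going backwards in time, it thus takes a time of order
$(r/\omega(r))^{2}$ for $r$ to double. Condition (\ref{eq:osgood}) says
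that these times are not summable over dyadic $r$, so that an error cannot
grow out of nothing. The work in Section \ref{sec:nec} is to realise this
amplification at all scales with a single functional.
\end{remark}

\section{Sufficiency via a change of measure}
\label{sec:suff}

In this section we assume (\ref{eq:osgood}). Then $\omega_{R}(0+)=0$ for
all $R$, so $\cA$ is single-valued and continuous. Hence $H\in C^{1}$ and
$\cA(z)=\{\nabla H(z)\}$. We write $\cE$ for the stochastic exponential,
and $M_{t,T}:=M_{T}/M_{t}$ for a positive process $M$.

The first lemma is standard (compare Cheridito and Nam \cite{cn14}).

\begin{lemma}
\label{lem:bsde}
Let $F\in\cC$. On Wiener space there are adapted processes $Y,Z$, with
$|Z|\leq L$, such that
\begin{align}
Y_{t}&=F+\int_{t}^{T}H(Z_{s})\ud s-\int_{t}^{T}Z_{s}\cdot\ud w_{s},
\label{eq:bsde}\\
Z_{t}&=\E\left[\left.\cE(\nabla H(Z)\cdot w)_{t,T}\,D_{t}F\right\vert
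\cF_{t}\right]\quad\mbox{for almost every $t$.}
\label{eq:Zrep}
\end{align}
\end{lemma}

\begin{proof}
We use Proposition 5.3 of \cite{epq97} in the following form. Let
$\widetilde H\in C^{1}$ have bounded gradient, and let
$F\in\mathbb D^{1,2}\cap L^{4}$. Then the square-integrable solution to
(\ref{eq:bsde}) with driver $\widetilde H$ is Malliavin differentiable. For
$t\leq s$, its derivative solves, componentwise,
\begin{equation*}
D_{t}Y_{s}=D_{t}F+\int_{s}^{T}\nabla\widetilde H(Z_{u})\cdot D_{t}Z_{u}\ud u
-\int_{s}^{T}D_{t}Z_{u}\cdot\ud w_{u},
\end{equation*}
and $D_{t}Y_{t}$ is a version of $Z_{t}$.

Our $F$ has all moments, by the Clark formula. Choose $\widetilde H$ equal
to $H$ on the ball of radius $L+1$. Solving the linear equation gives
(\ref{eq:Zrep}) with $\widetilde H$ in place of $H$. This implies
$|Z|\leq L$, so we may replace $\widetilde H$ by $H$ throughout.
\end{proof}

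Given a control $\varphi$, we evaluate $Z$ along its state $X$, keep the
notation $Z$ for the result, and set
\begin{equation*}
\eta_{t}:=\varphi_{t}-\nabla H(Z_{t}).
\end{equation*}

\begin{proposition}
\label{prop:key}
For every control $\varphi$ and almost every $t$,
\begin{align}
Y_{0}-G(\varphi)&=\E\int_{0}^{T}\Gamma(Z_{s},\varphi_{s})\ud s,
\label{eq:verif}\\
|\pi_{t}-Z_{t}|^{2}&\leq L^{2}\,\E\left[\left.\int_{t}^{T}|\eta_{s}|^{2}
\ud s\right\vert\cF_{t}\right].
\label{eq:pinsker}
\end{align}
\end{proposition}

\begin{proof}
Under the measure with density $\cE(-\varphi\cdot W)_{T}$, the process $X$
is an $\mathbb F$-Brownian motion. So (\ref{eq:bsde}) and (\ref{eq:Zrep})
hold under that measure, with $X$ in place of $w$ and with conditioning on
the filtration $\mathbb F$ of the basis. In particular,
\begin{equation*}
F(X)=Y_{0}+\int_{0}^{T}[Z_{s}\cdot\varphi_{s}-H(Z_{s})]\ud s
+\int_{0}^{T}Z_{s}\cdot\ud W_{s}.
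\end{equation*}
Taking $\mathbb P$-expectations gives (\ref{eq:verif}).

Next, $\cE(-\varphi\cdot W)\,\cE(\nabla H(Z)\cdot X)=\cE(-\eta\cdot W)=:M$.
The Bayes rule turns (\ref{eq:Zrep}) into
$Z_{t}=\E[M_{t,T}D_{t}F(X)|\cF_{t}]$. By Pinsker's inequality, applied
conditionally,
\begin{equation*}
|\pi_{t}-Z_{t}|^{2}\leq L^{2}\left(\E[\,|1-M_{t,T}|\,|\cF_{t}]\right)^{2}
\leq 2L^{2}\,\E[-\log M_{t,T}|\cF_{t}].
\end{equation*}
Since $\eta$ is bounded, the last expression is the right-hand side of
(\ref{eq:pinsker}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: consequences of (a)]
On Wiener space, define $\mathbb Q$ by the density
$\cE(\nabla H(Z)\cdot w)_{T}$. Under $\mathbb Q$, the process
$\varphi=\nabla H(Z)$ is a control with state $w$ and with $\eta=0$. By
(\ref{eq:verif}), the optimal value is therefore $Y_{0}$, and a control is
optimal if and only if $\eta=0$. If $\eta=0$, then $\pi=Z$ by
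(\ref{eq:pinsker}), so the control is an extremal. Moreover, its state has
law $\mathbb Q$, by the Girsanov theorem.

It remains to show that every extremal has $\eta=0$. Put
$y(t):=\int_{t}^{T}\Vert\eta_{s}\Vert_{L^{\infty}(\mathbb P)}^{2}\ud s$. We
have $\eta_{t}=\nabla H(\pi_{t})-\nabla H(Z_{t})$ and
$|\pi_{t}|,|Z_{t}|\leq L$. Hence (\ref{eq:pinsker}) gives
\begin{equation*}
-y'(t)\leq\omega_{L}\left(L\sqrt{y(t)}\right)^{2}
\quad\mbox{for almost every $t$},\qquad y(T)=0.
\end{equation*}
If $\omega_{L}$ vanishes at some $r>0$, then $\nabla H$ is constant on the
ball of radius $L$, and $\eta=0$. Otherwise, the change of variable
$r=L\sqrt{y(t)}$ yields
\begin{equation*}
\frac{2}{L^{2}}\int_{0}^{L\sqrt{y(0)}}\frac{r}{\omega_{L}(r)^{2}}\ud r
\leq T.
\end{equation*}
By (\ref{eq:osgood}), this forces $y(0)=0$. We have proved (b), (c), (d)
and the final assertion of the theorem.
\end{proof}

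\section{Construction of non-optimal extremals}
\label{sec:nec}

In this section we suppose that (\ref{eq:osgood}) fails, and we put
$r_{k}:=2^{-k}$ for $k\geq 1$. We first find, at each scale, a segment
along which the maximiser moves quickly in the direction of that segment.

\begin{lemma}
\label{lem:segments}
There are a bounded sequence $z_{k}\in\R^{m}$, unit vectors $v_{k}$, and
points $a_{k}^{\pm}\in\cA(z_{k}\pm r_{k}v_{k})$, such that
\begin{equation*}
d_{k}:=v_{k}\cdot(a_{k}^{+}-a_{k}^{-})>0,\qquad
\sum_{k\geq 1}(r_{k}/d_{k})^{2}<\infty.
\end{equation*}
\end{lemma}

\begin{proof}
Take $R$ for which the integral in (\ref{eq:osgood}) is finite. As
$\omega_{R}$ is non-decreasing, we have $\omega_{R}(r_{k})>0$ and
$\sum_{k}r_{k}^{2}/\omega_{R}(r_{k})^{2}<\infty$.

Fix $k$ and write $r=r_{k}$. Choose $z,z'$ in the ball of radius $R$, with
$|z-z'|\leq r$, and $a\in\cA(z)$, $a'\in\cA(z')$, with
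$|a-a'|\geq\omega_{R}(r)/2$. The convex function
\begin{equation*}
\widehat H(x):=H(x)-H(z')-a'\cdot(x-z')
\end{equation*}
is non-negative and vanishes at $z'$. It has subgradient $a-a'$ at $z$. So
at $x:=z+r(a-a')/|a-a'|$ we have $\widehat H(x)\geq r|a-a'|$, and hence
$0<|x-z'|\leq 2r$.

Let $v_{k}:=(x-z')/|x-z'|$, $z_{k}:=z'+rv_{k}$ and $a_{k}^{-}:=a'$, and
take any $a_{k}^{+}\in\cA(z'+2rv_{k})$. By convexity,
\begin{equation*}
2rd_{k}\geq\widehat H(z'+2rv_{k})\geq\widehat H(x)\geq r|a-a'|.
\end{equation*}
Thus $d_{k}\geq\omega_{R}(r_{k})/4$, and the lemma follows.
\end{proof}

For $h>0$ let $g_{h}(x):=\mathrm{dist}(x,2h\mathbb Z)$, and let $g_{h}'$
denote its right derivative. Then
\begin{equation*}
0\leq g_{h}\leq h,\qquad (g_{h}')^{2}=1.
\end{equation*}
The next lemma is the heart of the construction. It provides a bounded
functional $\Phi$ whose conditional mean can be set to any value in
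$[-1,1]$ without violating the first order condition.

\begin{lemma}[Relay]
\label{lem:relay}
Let $J=(u,u']\subset(0,T]$ and $\varepsilon>0$. There are a constant
$\lambda_{0}>0$, a deterministic step function $\zeta$ (with countably many
steps) vanishing off $J$, and functionals $\Phi,\Psi\in\cC$ depending only
on the increments of the path in $J$, with the following properties.
\begin{itemize}
\item[(i)] $\Phi$ is bounded, $|\zeta|\leq\sup_{k}|z_{k}|$, and
$|\Psi-\int_{J}\zeta_{t}\cdot\ud w_{t}|\leq\varepsilon$.
\item[(ii)] On any basis, let $\theta,\lambda$ be $\cF_{u}$-measurable, with
$|\theta|\leq 1$ and $|\lambda|\leq\lambda_{0}$. Then there is a control on
$J$ for which $\E[\Phi(X)|\cF_{u}]=\theta$ and
\begin{equation*}
\varphi_{t}\in\cA\big(\E[\lambda D_{t}\Phi(X)+D_{t}\Psi(X)|\cF_{t}]\big)
\quad\mbox{for almost every $t\in J$.}
\end{equation*}
\end{itemize}
\end{lemma}

\begin{proof}
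\emph{The functionals.} Choose lengths $\Delta_{k}>0$ such that
\begin{equation}
2\sum_{k}\Delta_{k}\leq u'-u,\qquad d_{k}\sqrt{\Delta_{k}}\leq 1,\qquad
L_{k}:=\frac{r_{k}}{d_{k}\sqrt{\Delta_{k}}}\ \mbox{is bounded.}
\label{eq:lengths}
\end{equation}
By Lemma \ref{lem:segments}, we may take
$\Delta_{k}=\kappa(r_{k}/d_{k})^{2}$ with $\kappa$ small. Starting from
$u$, lay down adjacent intervals $I_{1}',I_{1},I_{2}',I_{2},\ldots$, with
$I_{k}'$ and $I_{k}$ both of length $\Delta_{k}$. Let $u_{k}$ be the right
end-point of $I_{k}$, with $u_{0}:=u$. Let $\xi_{k}$ be the inner product
of $v_{k}$ with the increment of the path over $I_{k}$.

With $\bar a_{k}:=v_{k}\cdot(a_{k}^{+}+a_{k}^{-})/2$, define
\begin{equation*}
\phi_{k}(x):=C_{k}\sin\left(\frac{x-\Delta_{k}\bar a_{k}}
{\sqrt{\Delta_{k}}}\right),\qquad
C_{k}:=\frac{\sqrt{\e}}{\sin(d_{k}\sqrt{\Delta_{k}}/2)}
\leq\frac{4L_{k}}{r_{k}}.
\end{equation*}
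If the control equals $a_{k}^{\pm}$ on $I_{k}$, the argument of the sine in
$\phi_{k}(\xi_{k})$ is Gaussian, with mean $\pm d_{k}\sqrt{\Delta_{k}}/2$
and variance one. Hence
\begin{equation}
\mbox{$\phi_{k}(\xi_{k})$ has mean $\pm 1$ when the control on $I_{k}$ is
$a_{k}^{\pm}$.}
\label{eq:response}
\end{equation}
Put $\lambda_{0}:=r_{1}/\Vert\phi_{1}'\Vert_{\infty}$, and choose $h_{k}>0$
so small that
\begin{equation}
2r_{k}h_{k}\Vert\phi_{k+1}'\Vert_{\infty}\leq r_{k+1},\qquad
\sum_{k}2r_{k}h_{k}C_{k+1}\leq\varepsilon.
\label{eq:hk}
\end{equation}
Let $\zeta$ equal $z_{k}$ on $I_{k}$ and zero elsewhere, and set
\begin{equation*}
\Phi:=\phi_{1}(\xi_{1}),\qquad
\Psi:=\int_{J}\zeta_{t}\cdot\ud w_{t}
+\sum_{k\geq 1}2r_{k}\,g_{h_{k}}(\xi_{k})\,\phi_{k+1}(\xi_{k+1}).
\end{equation*}
The series converges uniformly, and (i) holds.

Write $\lambda_{1}:=\lambda$ and
$\lambda_{k+1}:=2r_{k}g_{h_{k}}(\xi_{k})$. The derivatives of $\Phi$ and
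$\Psi$ vanish off $\bigcup_{k}I_{k}$, and for $t\in I_{k}$,
\begin{equation}
\lambda D_{t}\Phi+D_{t}\Psi=z_{k}+v_{k}\left[\lambda_{k}\phi_{k}'(\xi_{k})
+2r_{k}\,g_{h_{k}}'(\xi_{k})\,\phi_{k+1}(\xi_{k+1})\right].
\label{eq:deriv}
\end{equation}
By (\ref{eq:hk}) and the choice of $\lambda_{0}$, we have
$|\lambda_{k}\phi_{k}'|\leq r_{k}$. So the right-hand side of
(\ref{eq:deriv}) is bounded by $|z_{k}|+r_{k}+16L_{k+1}$. The same bound
holds for the partial sums of the series, which justifies the
differentiation and shows that $\Psi\in\cC$.

\emph{The control.} Let $U_{k}$ be the uniform random variable on $(0,1)$
obtained by applying the normal distribution function to the standardised
increment of $W^{1}$ over $I_{k}'$. It is independent of $\cF_{u_{k-1}}$.
Off $\bigcup_{k}I_{k}$, let $\varphi$ be a fixed element of $\cA(0)$. The
first order condition holds there.

Put $\theta_{1}:=\theta$. Given an $\cF_{u_{k-1}}$-measurable
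$\theta_{k}\in[-1,1]$, let $\sigma_{k}:=1$ if
$U_{k}\leq(1+\theta_{k})/2$, and $\sigma_{k}:=-1$ otherwise. On $I_{k}$,
use the control $a_{k}^{+}$ or $a_{k}^{-}$ according to the sign
$\sigma_{k}$. Then, evaluating along $X$, define
\begin{equation}
\theta_{k+1}:=g_{h_{k}}'(\xi_{k})\,
\frac{\sigma_{k}r_{k}-\lambda_{k}\phi_{k}'(\xi_{k})}{2r_{k}}.
\label{eq:theta}
\end{equation}
This is $\cF_{u_{k}}$-measurable and lies in $[-1,1]$, so the recursion
continues. The resulting control is bounded and adapted.

By (\ref{eq:response}),
\begin{equation*}
\E[\phi_{k}(\xi_{k})|\cF_{u_{k-1}}]=\E[\sigma_{k}|\cF_{u_{k-1}}]=\theta_{k}.
\end{equation*}
The case $k=1$ is the first claim in (ii). Now condition (\ref{eq:deriv})
on $\cF_{u_{k}}$. This replaces $\phi_{k+1}(\xi_{k+1})$ by $\theta_{k+1}$.
By (\ref{eq:theta}) and $(g_{h_{k}}')^{2}=1$, the result is
$z_{k}+\sigma_{k}r_{k}v_{k}$. This vector is known at the start of $I_{k}$,
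so it is also the conditional expectation of (\ref{eq:deriv}) given
$\cF_{t}$, for $t\in I_{k}$. Since
$a_{k}^{\pm}\in\cA(z_{k}\pm r_{k}v_{k})$, the proof is complete.
\end{proof}

Several relays can be used to prescribe the adjoint process on a grid.

\begin{theorem}
\label{thm:flex}
Suppose that (\ref{eq:osgood}) fails. Let $0=t_{0}<\cdots<t_{n}<T$, and
write $x_{i}:=w_{t_{i}}-w_{t_{i-1}}$. Let $f\in C^{1}(\R^{nm})$ have
bounded gradient, and let $R,\varepsilon>0$. Then there are $F\in\cC$ and a
deterministic function $\zeta$, vanishing on $[0,t_{n}]$ and bounded by a
constant depending only on $c$, such that
\begin{equation}
\left|F-f(x_{1},\ldots,x_{n})-\int_{0}^{T}\zeta_{t}\cdot\ud w_{t}\right|
\leq\varepsilon,
\label{eq:close}
\end{equation}
and the following holds on every basis. Let $y_{i}$ be any
$\cF_{t_{i-1}}$-measurable vectors with $|y_{i}|\leq R$. Then every control
on $[0,t_{n}]$ with $\varphi_{t}\in\cA(y_{i})$ for $t\in(t_{i-1},t_{i}]$,
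$1\leq i\leq n$, extends to an extremal for $F$.
\end{theorem}

\begin{proof}
Divide $(t_{n},T]$ into $nm$ intervals $J_{ij}$, with $i\leq n$ and
$j\leq m$. Apply Lemma \ref{lem:relay} on each, with
$\varepsilon/(2nm)$ in place of $\varepsilon$, to obtain $\Phi_{ij}$,
$\Psi_{ij}$ and $\zeta_{ij}$. Put $K:=R+\Vert\nabla f\Vert_{\infty}$ and
\begin{equation*}
F:=f(x_{1},\ldots,x_{n})
+\sum_{i,j}\left[Kg_{h}(x_{i}^{j})\,\Phi_{ij}+\Psi_{ij}\right],\qquad
\zeta:=\sum_{i,j}\zeta_{ij}.
\end{equation*}
Then $F\in\cC$. For $h$ small, (\ref{eq:close}) holds and $Kh$ is less than
each of the constants $\lambda_{0}$.

Given the control on $[0,t_{n}]$, extend it to each $J_{ij}$ by Lemma
\ref{lem:relay} (ii), with the $\cF_{t_{n}}$-measurable data
\begin{equation*}
\lambda_{ij}:=Kg_{h}(x_{i}^{j}),\qquad
\theta_{ij}:=g_{h}'(x_{i}^{j})\,\frac{y_{i}^{j}-\partial_{ij}f}{K}.
\end{equation*}
Here $\partial_{ij}$ denotes differentiation in $x_{i}^{j}$, and all
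quantities are evaluated along $X$. For $t\in J_{ij}$ we have
$D_{t}F=\lambda_{ij}D_{t}\Phi_{ij}+D_{t}\Psi_{ij}$, so (\ref{eq:foc}) holds
there. For $t\in(t_{i-1},t_{i}]$, the $j$th component of $D_{t}F$ is
$\partial_{ij}f+Kg_{h}'(x_{i}^{j})\Phi_{ij}$. Its conditional expectation
given $\cF_{t_{n}}$ is
\begin{equation*}
\partial_{ij}f+Kg_{h}'(x_{i}^{j})\,\theta_{ij}=y_{i}^{j}.
\end{equation*}
Hence $\pi_{t}=y_{i}$, and (\ref{eq:foc}) holds on $[0,t_{n}]$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}: failure of (b), (c) and (d)]
Write $z^{\pm}:=z_{1}\pm r_{1}v_{1}$. Then
\begin{equation*}
\Gamma(z^{-},a_{1}^{+})+\Gamma(z^{+},a_{1}^{-})=2r_{1}d_{1}>0.
\end{equation*}
So for one of the pairs $(z,a)=(z^{\mp},a_{1}^{\pm})$ we have
$\Gamma(z,a)>0$. Apply Theorem \ref{thm:flex} with $n=1$, $t_{1}=T/2$,
$f(x)=z\cdot x$, $R\geq|z^{\pm}|$ and $2\varepsilon<t_{1}\Gamma(z,a)$. On a
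Brownian basis, both of the constant controls $a_{1}^{\pm}$ on $[0,t_{1}]$
extend to extremals. Their states have different laws, so (d) fails.

Let $\bar\zeta$ equal $z$ on $[0,t_{1}]$ and $\zeta$ afterwards. By
(\ref{eq:close}), every control of finite cost satisfies
\begin{equation*}
\left|G(\varphi)-\int_{0}^{T}H(\bar\zeta_{t})\ud t
+\E\int_{0}^{T}\Gamma(\bar\zeta_{t},\varphi_{t})\ud t\right|\leq\varepsilon.
\end{equation*}
Take a deterministic control $\widehat\varphi$ with
$\widehat\varphi_{t}\in\cA(\bar\zeta_{t})$. If $\varphi$ is the extremal
which starts with $a$, then
\begin{equation*}
G(\widehat\varphi)-G(\varphi)\geq t_{1}\Gamma(z,a)-2\varepsilon>0.
\end{equation*}
So (b) and (c) fail.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
We have $\cA(z)=\{|z|^{1/(q-1)}z/|z|\}$ for $z\neq 0$. For $q\leq 2$ this
map is locally Lipschitz, and Theorem \ref{thm:main} applies.

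For $q>2$, take $z_{k}=0$ and $v_{k}$ a fixed unit vector, so that
$d_{k}=2r_{k}^{1/(q-1)}$. The ratios $r_{k}/d_{k}$ decay geometrically. In
(\ref{eq:lengths}) we may therefore choose $\Delta_{k}=\kappa r_{k}/d_{k}$
with $\kappa$ small, and then $L_{k}=(r_{k}/(\kappa d_{k}))^{1/2}$ is
summable. Now $\zeta=0$, and the $k$th term of the series for $\Psi$ has
Lipschitz constant at most $2(16L_{k+1}+r_{k+1})$ for the supremum norm.
Hence the functional in the preceding proof is Lipschitz.
\end{proof}

\section{A smooth Markovian counterexample}
\label{sec:markov}

The relay uses a functional which remembers past increments exactly. We now
show that the imperfect memory held in the time integral of the path is
enough. Take $m=1$ and $T=1$, and let $c$ be zero on $[-1,1]$ and infinite
elsewhere. Consider
\begin{equation}
\ud\bar X_{t}=X_{t}\ud t,\qquad \ud X_{t}=\varphi_{t}\ud t+\ud W_{t},\qquad
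F=\int_{0}^{1}\ell(t,X_{t},\bar X_{t})\ud t,
\label{eq:langevin}
\end{equation}
with $X_{0}=\bar X_{0}=0$. For a reward $\ell(t,x,y)$ we have
\begin{equation*}
\pi_{t}=\E\left[\left.\int_{t}^{1}\big(\ell_{x}+(s-t)\ell_{y}\big)
(s,X_{s},\bar X_{s})\ud s\right\vert\cF_{t}\right].
\end{equation*}
This is the usual adjoint variable of the velocity $X$, so (\ref{eq:foc})
is the usual maximum principle for (\ref{eq:langevin}).

\begin{theorem}
\label{thm:markov}
There is a bounded $\ell\in C^{\infty}([0,1]\times\R^{2})$, with bounded
derivatives of all orders in $(x,y)$, and a control $\varphi$ for
(\ref{eq:langevin}), such that
\begin{equation*}
\pi_{t}\neq 0\quad\mbox{and}\quad\varphi_{t}=\sgn\pi_{t}
\quad\mbox{almost everywhere},\qquad G(\varphi)<G(1).
\end{equation*}
The filtration is generated by $W$ and by independent uniform random
variables revealed at deterministic times.
\end{theorem}

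\begin{proof}
\emph{The reward.} Fix smooth functions $\rho,\rho_{0}\geq 0$, with compact
supports in $(0,1)$ and $(0,1/4)$ respectively, such that
$\int u\rho(u)\ud u=\int\rho_{0}(u)\ud u=1$. Put
$C_{0}:=2\int|\rho'(u)|\ud u$. Let $\delta\in(0,1/4]$ satisfy
$2^{11}C_{0}\sqrt{\delta}\leq 1$; it will be decreased at the end of the
proof. Set $t_{k}:=1-2^{-k}$ for $k\geq 0$, and $\delta_{0}:=1/4$. For
$k\geq 1$ set
\begin{equation*}
\delta_{k}:=16^{-k}\delta,\qquad N_{k}:=\delta_{k}^{-3/2},\qquad
B_{1}:=1,\qquad
B_{k+1}:=\frac{2^{k+9}C_{0}\delta_{k}}{\sqrt{\delta_{k+1}}}B_{k}.
\end{equation*}
Then $\delta_{k}\leq 2^{-k-2}$ for all $k\geq 0$. Also
$B_{k+1}=2^{11-k}C_{0}\sqrt{\delta}\,B_{k}\leq 2^{-k}B_{k}$.

For $k\geq 1$, write $u=(s-t_{k})/\delta_{k}$ and
$\vartheta_{k}(u):=\sqrt{\delta_{k}}\,u^{2}/2$. Define
\begin{equation*}
\rho_{k}(s):=\frac{\rho'(u)\,\e^{u^{3}/6}}{\delta_{k}\cos\vartheta_{k}(u)}
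\quad\mbox{for $s\in[t_{k},t_{k}+\delta_{k}]$},
\end{equation*}
and $\rho_{k}:=0$ elsewhere. Note that $\int|\rho_{k}(s)|\ud s\leq C_{0}$.
The reward is $\ell:=\sum_{k\geq 0}\ell_{k}$, where
\begin{align*}
\ell_{0}(s,x,y)&:=2^{-9}\sqrt{\delta_{1}}\,\rho_{0}(s)\sin x,\\
\ell_{k}(s,x,y)&:=-\frac{B_{k}}{N_{k}}\,\rho_{k}(s)
\cos\big(N_{k}[y-(s-t_{k})x]\big),\qquad k\geq 1.
\end{align*}
Each derivative of $\ell_{k}$ is bounded by a constant times $B_{k}$ times
a fixed power of $\delta_{k}^{-1}$. The bound is locally uniform in $x$,
and is uniform for derivatives in $(x,y)$ only. Since $B_{k}$ decays faster
than any geometric sequence, $\ell$ has the stated regularity.

Let $F_{k}$ be the functional with running reward $\ell_{k}$, and put
$\Theta_{k}(s):=N_{k}[\bar X_{s}-(s-t_{k})X_{s}]$. For $t<s$ we have
$D_{t}\Theta_{k}(s)=N_{k}(t_{k}-t)$. So, for $k\geq 1$,
\begin{equation}
D_{t}F_{k}=(t_{k}-t)\,\Xi_{k}(t),\qquad
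\Xi_{k}(t):=B_{k}\int_{t}^{1}\rho_{k}(s)\sin\Theta_{k}(s)\ud s.
\label{eq:DFk}
\end{equation}
We write $\Xi_{k}$ for the common value of $\Xi_{k}(t)$, $t\leq t_{k}$.

\emph{Response to a constant control.} Suppose that on $[t_{k},t_{k+1})$
the control equals an $\cF_{t_{k}}$-measurable sign $\sigma_{k}$. We have
$\ud\Theta_{k}(s)=-N_{k}(s-t_{k})\ud X_{s}$. So, given $\cF_{t_{k}}$, and
for $s\in[t_{k},t_{k}+\delta_{k}]$, the variable $\Theta_{k}(s)$ is
Gaussian with mean $N_{k}\bar X_{t_{k}}-\sigma_{k}\vartheta_{k}(u)$ and
variance $u^{3}/3$. Using $\int\rho'=0$, we obtain
\begin{equation}
\E[\Xi_{k}|\cF_{t_{k}}]=B_{k}\int_{0}^{1}\rho'(u)\,
\frac{\sin(N_{k}\bar X_{t_{k}}-\sigma_{k}\vartheta_{k}(u))}
{\cos\vartheta_{k}(u)}\ud u
=\sigma_{k}\beta_{k}\cos(N_{k}\bar X_{t_{k}}),
\label{eq:Xiresp}
\end{equation}
where, after an integration by parts,
\begin{equation*}
\beta_{k}:=B_{k}\int_{0}^{1}\rho(u)\,(\tan\vartheta_{k})'(u)\ud u
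\geq B_{k}\sqrt{\delta_{k}}.
\end{equation*}

For $k\geq 0$ and $t\in[t_{k},t_{k+1})$, put
\begin{equation*}
\chi_{k}(t):=\E[\cos^{2}(N_{k+1}\bar X_{t_{k+1}})|\cF_{t}].
\end{equation*}
The argument of the cosine is conditionally Gaussian, with variance
$N_{k+1}^{2}(t_{k+1}-t)^{3}/3$, so $\chi_{k}(t)>0$. If
$t\leq t_{k}+\delta_{k}$, then $t_{k+1}-t\geq 2^{-k-2}$ and this variance
is at least $8/3$. Hence
\begin{equation}
\tfrac{1}{3}\leq\chi_{k}(t)\leq\tfrac{2}{3},\qquad
t_{k}\leq t\leq t_{k}+\delta_{k}.
\label{eq:chi}
\end{equation}

\emph{The control.} Let $U_{1},U_{2},\ldots$ be uniform on $(0,1)$,
independent of each other and of $W$, with $U_{k}$ revealed at time
$t_{k}$. Let $\cF_{k}^{-}$ be the completed $\sigma$-field generated by
$(W_{s})_{s\leq t_{k}}$ and $U_{1},\ldots,U_{k-1}$.

Start with $\sigma_{0}:=-1$ and $\theta_{0}:=0$. Given $\sigma_{k}$ and
$\theta_{k}$, with $|\theta_{k}|\leq 1/2$, use the control $\sigma_{k}$ on
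$[t_{k},t_{k+1})$, and set
\begin{equation*}
\mu_{k}:=\frac{\sigma_{k}-\theta_{k}}{16\,\chi_{k}(t_{k})},\qquad
\theta_{k+1}:=\mu_{k}\cos(N_{k+1}\bar X_{t_{k+1}}).
\end{equation*}
Let $\sigma_{k+1}:=1$ if $U_{k+1}\leq(1+\theta_{k+1})/2$, and
$\sigma_{k+1}:=-1$ otherwise. By (\ref{eq:chi}),
\begin{equation}
\tfrac{3}{64}\leq\sigma_{k}\mu_{k}\leq\tfrac{9}{32}.
\label{eq:mu}
\end{equation}
In particular $|\theta_{k+1}|\leq 1/2$, and the recursion continues.

Since $\E[\sigma_{k+1}|\cF_{k+1}^{-}]=\theta_{k+1}$, equation
(\ref{eq:Xiresp}) gives
\begin{equation}
\E[\Xi_{k+1}|\cF_{t}]=\beta_{k+1}\mu_{k}\chi_{k}(t),\qquad
t_{k}\leq t<t_{k+1}.
\label{eq:signal}
\end{equation}
At $t=t_{k}$ the right-hand side is
$\beta_{k+1}(\sigma_{k}-\theta_{k})/16$. For $k\geq 1$ this has zero
conditional mean given $\cF_{k}^{-}$. Therefore
$\E[\Xi_{k+1}|\cF_{t}]=0$ for $t<t_{k}$.

\emph{The maximum principle.} Let $t\in[t_{k},t_{k+1})$. The functionals
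$F_{j}$ with $j<k$ have $D_{t}F_{j}=0$. Those with $j\geq k+2$ contribute
nothing to $\pi_{t}$, by the last observation. So (\ref{eq:DFk}) and
(\ref{eq:signal}) give
\begin{equation*}
\pi_{t}=\E[D_{t}F_{k}|\cF_{t}]+(t_{k+1}-t)\,\beta_{k+1}\mu_{k}\chi_{k}(t).
\end{equation*}
The second term is non-zero and has sign $\sigma_{k}$. The first vanishes
for $t>t_{k}+\delta_{k}$.

For $t\leq t_{k}+\delta_{k}$, the second term has modulus at least
$2^{-k-8}B_{k+1}\sqrt{\delta_{k+1}}$, by (\ref{eq:chi}) and (\ref{eq:mu}).
The first has modulus at most $C_{0}\delta_{k}B_{k}$ if $k\geq 1$, and at
most $2^{-9}\sqrt{\delta_{1}}$ if $k=0$. In both cases this is half the
lower bound for the second term. Thus $\sigma_{k}\pi_{t}>0$ throughout
$[t_{k},t_{k+1})$.

\emph{Failure of optimality.} For every path,
$\sum_{k\geq 1}|F_{k}|\leq 2C_{0}\delta_{1}^{3/2}$. If the control equals
$\pm 1$ on $[0,1/4]$, then
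\begin{equation*}
\E[F_{0}]=\pm 2^{-9}\sqrt{\delta_{1}}\,C_{1},\qquad
C_{1}:=\int\rho_{0}(s)\,\e^{-s/2}\sin s\ud s>0.
\end{equation*}
Our control starts with $\sigma_{0}=-1$. Hence
\begin{equation*}
G(1)-G(\varphi)\geq 2^{-8}C_{1}\sqrt{\delta_{1}}-4C_{0}\delta_{1}^{3/2},
\end{equation*}
which is positive when $\delta$ is small.
\end{proof}

\begin{remark}
Replace the constraint $|\varphi|\leq 1$ by a quadratic penalty, keeping
the same dynamics and reward. Then every extremal is optimal, by Theorem
\ref{thm:main}.
\end{remark}

\section{Applications}
\label{sec:appl}

We now return to the entropic penalty. Let $\cK\subset\R^{m}$ be a linear
subspace, with orthogonal projection $\Pi$, and let $\alpha>0$. Take
\begin{equation}
c(a)=\frac{|a|^{2}}{2\alpha}\quad\mbox{for $a\in\cK$},\qquad
c(a)=\infty\quad\mbox{otherwise.}
\label{eq:entropic}
\end{equation}
Then $\nabla H(z)=\alpha\Pi z$, so (\ref{eq:osgood}) holds. Denote the
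optimal value by $p=Y_{0}$, and the residual in the first order condition
by
\begin{equation*}
\cR(\varphi):=\varphi-\alpha\Pi\pi.
\end{equation*}
We write $\Vert\cdot\Vert$ for the norm of
$L^{2}(\ud t\otimes\ud\mathbb P)$. We call $F$ \emph{$\Lambda$-semi-convex},
for $\Lambda\geq 0$, if for every path $w$ the map
\begin{equation*}
h\mapsto F\left(w+\int_{0}^{\cdot}h_{s}\ud s\right)
+\frac{\Lambda}{2}\int_{0}^{T}|h_{s}|^{2}\ud s
\end{equation*}
is convex on $L^{2}([0,T];\R^{m})$. This is the opposite of the curvature
condition which would make $G$ concave.

\begin{theorem}
\label{thm:dual}
Let $c$ be given by (\ref{eq:entropic}), and let $F\in\cC$. Every
$\cK$-valued control satisfies
\begin{equation}
0\leq p-G(\varphi)\leq\frac{1}{\alpha}\,\e^{2\alpha^{2}L^{2}T}\,
\Vert\cR(\varphi)\Vert^{2}.
\label{eq:PL}
\end{equation}
Suppose further that $F$ is $L$-Lipschitz for the supremum norm and
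$\Lambda$-semi-convex. On a Brownian basis define
\begin{equation*}
\varphi^{(0)}:=0,\qquad
\varphi^{(n+1)}:=\varphi^{(n)}-\gamma\,\cR(\varphi^{(n)}),\qquad
\gamma:=\frac{1}{1+\alpha\Lambda}.
\end{equation*}
Then $\varphi^{(n)}$ converges in $L^{2}$ to an optimal control, and
\begin{equation}
p-G(\varphi^{(n)})\leq\left(1-\frac{\gamma}{2}\,
\e^{-2\alpha^{2}L^{2}T}\right)^{n}\big(p-\E[F(W)]\big).
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
Here $\eta=\cR(\varphi)+\alpha\Pi(\pi-Z)$, and (\ref{eq:verif}) becomes
$p-G(\varphi)=\Vert\eta\Vert^{2}/(2\alpha)$. Put
$y(t):=\E\int_{t}^{T}|\eta_{s}|^{2}\ud s$. By (\ref{eq:pinsker}),
\begin{equation*}
y(t)\leq 2\Vert\cR(\varphi)\Vert^{2}
+2\alpha^{2}L^{2}\int_{t}^{T}y(s)\ud s,
\end{equation*}
and Gronwall's lemma gives (\ref{eq:PL}).

The second part follows the usual argument of Polyak \cite{polyak63}. The
iterates are $\cK$-valued and bounded by $\alpha L$. Almost surely, $F$ is
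G\^ateaux differentiable along the Cameron-Martin space at $X$. So for
$\cK$-valued controls $\varphi$ and $h$, semi-convexity gives
\begin{equation*}
G(\varphi+h)\geq G(\varphi)
-\frac{1}{\alpha}\E\int_{0}^{T}\cR(\varphi)_{t}\cdot h_{t}\ud t
-\frac{1+\alpha\Lambda}{2\alpha}\Vert h\Vert^{2}.
\end{equation*}
Taking $h=-\gamma\cR(\varphi^{(n)})$, we obtain
\begin{equation*}
G(\varphi^{(n+1)})-G(\varphi^{(n)})\geq\frac{\gamma}{2\alpha}
\Vert\cR(\varphi^{(n)})\Vert^{2}.
\end{equation*}
Together with (\ref{eq:PL}), this proves (\ref{eq:rate}). It also shows
that
$\Vert\varphi^{(n+1)}-\varphi^{(n)}\Vert^{2}\leq
2\alpha\gamma\,(p-G(\varphi^{(n)}))$, so the iterates form a Cauchy
sequence. As $G$ is continuous in $L^{2}$ on $\cK$-valued controls, the
limit is optimal.
\end{proof}

Up to the step size $\gamma$, the first iterate is $\alpha\Pi$ applied to
the Clark integrand of $F$. This is the approximate control of
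\cite{davis06,mm13}. For convex $F$ we have $\gamma=1$, and the scheme is
simply iteration of the first order condition.

\begin{remark}[The exponent in (\ref{eq:PL})]
Over the class $\cC$, the exponent has the correct order. Take
$\cK=\R$, $m=1$ and $n\geq 2$. Run the construction of Lemma
\ref{lem:relay} on $(0,T]$ with only $n$ pairs of intervals, using
\begin{equation*}
\Delta_{k}=\Delta:=\frac{T}{2n},\qquad
r_{k}=\frac{2^{-k}}{\alpha\sqrt{T}},\qquad z_{k}=0,\qquad v_{k}=1,\qquad
a_{k}^{\pm}=\pm\alpha r_{k},
\end{equation*}
and $\lambda=\theta=0$. Let $F$ be the sum of the first $n-1$ terms in the
series for $\Psi$. Then $L_{k}=1/(2\alpha\sqrt{\Delta})$, so we may take
$\alpha^{2}L^{2}T=169n$. The residual vanishes off $I_{n}$, and on $I_{n}$
it is at most $2\alpha r_{n}$ in modulus. Since $|F|\leq\varepsilon$,
comparison with the zero control gives
$p-G(\varphi)\geq\alpha r_{1}^{2}\Delta/4$ when $\varepsilon$ is small.
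Hence $\alpha(p-G(\varphi))\geq 4^{n-3}\Vert\cR(\varphi)\Vert^{2}$.
\end{remark}

\begin{example}[Multi-dimensional basis risk]
Consider the market of \cite[Example 6.1]{mm13}. There are $d<m$ stocks,
driven through an invertible volatility matrix by the first $d$ Brownian
motions. Suppose that their market price of risk is bounded and
deterministic. Let $w$ be the driving Brownian motion under the minimal
entropy martingale measure $\mathbb Q^{0}$, and let
$\cK=\{0\}^{d}\times\R^{m-d}$. By the dual representation
(\cite{sixauthor02}, or \cite[Lemma 4.8]{mm13}), the seller's exponential
indifference price of a claim $F\in\cC$ is
\begin{equation*}
\sup_{\mathbb Q}\E^{\mathbb Q}\left[F-\frac{1}{2\alpha}\int_{0}^{T}
|\varphi^{\mathbb Q}_{t}|^{2}\ud t\right].
\end{equation*}
The supremum is over martingale measures of finite relative entropy, and
$\varphi^{\mathbb Q}\in\cK$ is the drift of $w$ under $\mathbb Q$. By
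(\ref{eq:bsde}), the expectation equals
$Y_{0}-\E^{\mathbb Q}\int_{0}^{T}|\varphi^{\mathbb Q}_{t}-\alpha\Pi
Z_{t}|^{2}\ud t/(2\alpha)$. So the price is $p$.

For a concrete case, take an Asian basket put $F=(K-B)^{+}$. Here $B$ is
the time average of a positive linear combination of traded and non-traded
geometric Brownian motions, whose volatility vectors have norm at most
$\beta$. Along a perturbation $\int_{0}^{\cdot}h_{s}\ud s$ we have
\begin{equation*}
|B'|\leq\beta B\left\Vert\int_{0}^{\cdot}h_{s}\ud s\right\Vert_{\infty},
\qquad B''\leq\beta^{2}TB\int_{0}^{T}|h_{s}|^{2}\ud s.
\end{equation*}
The payoff vanishes for $B\geq K$, and its kink at $B=K$ is convex. Hence
Theorem \ref{thm:dual} applies with $L=K\beta$ and
$\Lambda=K\beta^{2}T$, for every $\alpha>0$.
\end{example}

\begin{example}[Entropy minimisation]
Take the stochastic volatility model of \cite[Section 6.1]{mm13}. Suppose
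that the volatility factor $V$ has Lipschitz drift and constant diffusion
coefficient, and that the market price of risk $\lambda(V)$ is a bounded
Lipschitz function of it. Under the minimal martingale measure, $V$ is a
Lipschitz function of the two driving Brownian paths. So
$F:=-\frac{1}{2}\int_{0}^{T}\lambda^{2}(V_{t})\ud t$ belongs to $\cC$.
Minimising relative entropy over martingale measures is the problem
(\ref{eq:entropic}) with $\alpha=1$, and with $\cK$ the direction
orthogonal to the stock's noise. By Theorem \ref{thm:main}, any solution to
the first order condition yields the minimal entropy martingale measure.
The correlation need not be close to $\pm 1$.
\end{example}

\section{Conclusions}

For functionals with bounded Malliavin derivative, whether the first order
condition solves the drift control problem is decided by a single integral,
which depends only on the penalty. The entropic penalty satisfies the
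criterion, and this allows the Malliavin linearisation to be used at any
level of risk aversion. Power penalties of degree greater than two do not
satisfy it, and neither do bang-bang constraints.

Several questions remain. We have not treated unbounded Malliavin
derivatives, which are permitted in \cite{mm13}. For the smaller class of
functionals which are Lipschitz in the supremum norm, we have settled the
power penalties, but have not found the exact modulus. We also do not know
whether the control in Theorem \ref{thm:markov} can be taken adapted to $W$
alone.

{\small
\begin{thebibliography}{99}

\bibitem{bismut78}
{\sc J.-M. Bismut}, {\em An introductory approach to duality in optimal
stochastic control}, SIAM Rev., 20 (1978), pp.~62--78.

\bibitem{bogachev98}
{\sc V.~I. Bogachev}, {\em Gaussian Measures}, American Mathematical
Society, Providence, RI, 1998.

\bibitem{bd98}
{\sc M.~Bou\'e and P.~Dupuis}, {\em A variational representation for
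certain functionals of Brownian motion}, Ann. Probab., 26 (1998),
pp.~1641--1659.

\bibitem{cn14}
{\sc P.~Cheridito and K.~Nam}, {\em BSDEs with terminal conditions that
have bounded Malliavin derivative}, J. Funct. Anal., 266 (2014),
pp.~1257--1285.

\bibitem{davis06}
{\sc M.~H.~A. Davis}, {\em Optimal hedging with basis risk}, in From
Stochastic Calculus to Mathematical Finance, Springer, Berlin, 2006,
pp.~169--187.

\bibitem{delarue02}
{\sc F.~Delarue}, {\em On the existence and uniqueness of solutions to
FBSDEs in a non-degenerate case}, Stochastic Process. Appl., 99 (2002),
pp.~209--286.

\bibitem{sixauthor02}
{\sc F.~Delbaen, P.~Grandits, T.~Rheinl\"ander, D.~Samperi, M.~Schweizer,
and C.~Stricker}, {\em Exponential hedging and entropic penalties}, Math.
Finance, 12 (2002), pp.~99--123.

\bibitem{epq97}
{\sc N.~El~Karoui, S.~Peng, and M.~C. Quenez}, {\em Backward stochastic
differential equations in finance}, Math. Finance, 7 (1997), pp.~1--71.

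\bibitem{haussmann86}
{\sc U.~G. Haussmann}, {\em A Stochastic Maximum Principle for Optimal
Control of Diffusions}, Longman, Harlow, 1986.

\bibitem{jx22}
{\sc S.~Ji and R.~Xu}, {\em Global convergence of successive approximations
for non-convex stochastic optimal control problems}, arXiv:2207.01876.

\bibitem{kss21}
{\sc B.~Kerimkulov, D.~\v{S}i\v{s}ka, and {\L}.~Szpruch}, {\em A modified
MSA for stochastic control problems}, Appl. Math. Optim., 84 (2021),
pp.~3417--3436.

\bibitem{lacker18}
{\sc D.~Lacker}, {\em On a strong form of propagation of chaos for
McKean-Vlasov equations}, Electron. Commun. Probab., 23 (2018), no.~45.

\bibitem{mm13}
{\sc M.~Monoyios}, {\em Malliavin calculus method for asymptotic expansion
of dual control problems}, SIAM J. Financial Math., 4 (2013), pp.~884--915.

\bibitem{nash54}
{\sc J.~Nash}, {\em $C^{1}$ isometric imbeddings}, Ann. of Math., 60
(1954), pp.~383--396.

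\bibitem{polyak63}
{\sc B.~T. Polyak}, {\em Gradient methods for the minimisation of
functionals}, USSR Comput. Math. Math. Phys., 3 (1963), pp.~864--878.

\bibitem{ss22}
{\sc D.~Sethi and D.~\v{S}i\v{s}ka}, {\em The modified MSA, a gradient flow
and convergence}, arXiv:2212.05784.

\bibitem{tsirelson75}
{\sc B.~S. Tsirelson}, {\em An example of a stochastic differential
equation having no strong solution}, Theory Probab. Appl., 20 (1975),
pp.~416--418.

\bibitem{ustunel14}
{\sc A.~S. \"Ust\"unel}, {\em Variational calculation of Laplace transforms
via entropy on Wiener space and some applications}, arXiv:1402.6576.

\bibitem{yz99}
{\sc J.~Yong and X.~Y. Zhou}, {\em Stochastic Controls: Hamiltonian Systems
and HJB Equations}, Springer, New York, 1999.

\bibitem{zl23}
{\sc M.~Zhou and J.~Lu}, {\em A policy gradient framework for stochastic
optimal control problems with global convergence guarantee},
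arXiv:2302.05816.

\end{thebibliography}
}

\end{document}
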